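# The Equi-Energy Sampler and Parallel Tempering Do Not Lower the Dynamic Exponent of the Metropolis Algorithm for the Two-Dimensional Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hua and Kou (2011) measured a dynamic exponent of about 0.68 for the equi-energy (EE) sampler on the critical two-dimensional Ising model, against 2.17 for the Metropolis algorithm. We prove that no reduction of the exponent survives on large lattices. We consider samplers whose local moves are single-site Metropolis updates and whose chains target untruncated Boltzmann distributions at temperatures bounded above, as in their experiment. All other parameters may depend on the lattice size. For every $\varepsilon>0$ and all large $L$, the integrated correlation time of the magnetization on the $L\times L$ torus, defined through the asymptotic variance, is at least that of the Metropolis algorithm on any torus of side at most $L^{1-\varepsilon}$. The same holds for parallel tempering when the updates of all replicas are counted. The best dynamic exponent attainable by either method is therefore exactly that of the Metropolis algorithm. The proof uses neither the value of this exponent nor a scaling hypothesis.

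**Key words and phrases:** Asymptotic variance; critical slowing down; dynamic exponent; equi-energy sampler; Ising model; parallel tempering.

## 1 Introduction

The Ising model on the torus $\mathbb T_L=(\mathbb Z/L\mathbb Z)^2$ at inverse temperature $\beta=1/T$ is the distribution

$$\pi^\beta(\sigma)\propto e^{-\beta H(\sigma)},\qquad H(\sigma)=-\sum_{x\sim y}\sigma_x\sigma_y,\qquad \sigma\in\{-1,1\}^{\mathbb T_L}.$$

At the critical temperature $T_c=2/\log(1+\sqrt2)$, the Metropolis algorithm needs about $L^z$ sweeps per independent measurement of the magnetization $M=\sum_x\sigma_x$. Numerically, the dynamic exponent is $z_{MH}\approx2.1665$ (Nightingale and Blöte, 1996). It is known to be finite (Lubetzky and Sly, 2012), and the exponent of the relaxation time is at least 2 (Masaoka, Soejima, and Watanabe, 2025).

Parallel tempering (Geyer, 1991) and the EE sampler (Kou, Zhou, and Wong, 2006) try to shorten correlation times by importing configurations from other temperatures. Hua and Kou (2011) proved that the EE sampler is ergodic on countable spaces. They also estimated $z_{EE}=0.678\pm0.054$ and $z_{PT}=1.98\pm0.59$ from lattices with $L\le96$, and called for a rigorous study of the sampler's rate. We show that neither exponent can be smaller than $z_{MH}$.

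We first recall the algorithms. Both run chains $X^0,\dots,X^K$ with targets $\pi_0,\dots,\pi_K$, and $X^0$ is the chain of interest.

In the EE sampler, the state space is partitioned into rings, and every chain stores its history. At each iteration, chain $i$ makes a local move with probability $1-p_i$, where $p_K=0$. Otherwise it attempts a jump from its state $x$. It draws $y$ uniformly from the stored states of chain $i+1$ in the ring of $x$, counted with multiplicity, and accepts $y$ with probability

$$\alpha_i(x,y)=\min\Big(1,\frac{\pi_i(y)\pi_{i+1}(x)}{\pi_i(x)\pi_{i+1}(y)}\Big).$$

It stays put if no such state is stored. Given the past, the chains move independently.

In parallel tempering, an iteration consists of a local move of every replica followed by swaps. We allow any Markov swap rule that permutes the replicas and preserves $\pi_0\otimes\dots\otimes\pi_K$.

Earlier lower bounds for these methods concern multimodal targets and first-order transitions (Woodard, Schmidler, and Huber, 2009; Ebbers and Löwe, 2019). Atchadé (2010) showed that reusing a history inflates the asymptotic variance relative to the limiting Markov kernel. Pillai and Smith (2013) gave an example in which the autocovariances of the EE sampler decay faster than those of its competitors. None of these results compares exponents at a continuous transition.

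Our plan is to construct one function that is correlated with $M$ at $T_c$ and that changes, at *every* temperature, about as slowly as the slowest critical mode. There are two obstacles. The slowest mode is not explicit and may depend on the whole lattice. Moreover, its slowness at $T_c$ says nothing directly about other temperatures. We therefore first show that a local function is essentially as slow. We then use translates of this function to build an equally slow thermometer, which switches the test function off away from $T_c$.

Section 2 gives the assumptions and the known results that we use. Section 3 proves the main theorem, and Section 4 derives its consequences for dynamic exponents.

## 2 Notation and assumptions

**Assumptions.** Fix $T_{\max}<\infty$.

- **A.** The targets are $\pi_i=\pi^{1/T_i}$, with $T_0=T_c$ and $0<T_i\le T_{\max}$.
- **B.** A local move consists of $N\ge1$ Metropolis updates at independent uniform sites, and $0\le p_i<1$.
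- **C.** The parameters $K,N,T_i,p_i$, the rings, the swap rule, and the finite burn-in periods and starting delays may depend on $L$. They do not change during a run.

We write $\beta_c=1/T_c$ and $\pi=\pi^{\beta_c}$.

**Definition 2.1.** Let $v$ be the variance of the limiting normal law of $n^{-1/2}\sum_{m\le n}M(X^0_m)$. The integrated correlation times, in sweeps, are

$$\tau_{EE}(L)=\frac{N}{L^2}\cdot\frac{v}{2\operatorname{Var}_\pi M},\qquad \tau_{PT}(L)=\frac{(K+1)N}{L^2}\cdot\frac{v}{2\operatorname{Var}_\pi M}.$$

Thus the EE sampler is not charged for its auxiliary chains. The case $K=0$, $N=1$ defines $\tau_{MH}(L)$.

Distances are in the maximum norm. We put $\Lambda_n(x)=x+[-n,n]^2$, $\Lambda_n=\Lambda_n(0)$, and $M_b=\sum_{x\in b}\sigma_x$. A field $g$ multiplies the weight of $\sigma$ by $e^{g\cdot\sigma}$. At $\beta_c$ and in the field $g$, we write $\pi_{s,g}$ for the Ising measure on $\mathbb T_s$, and $\mu^\pm_{W,g}$ for the measure on a box $W$ with $\pm$ boundary condition. With $\sigma^x$ denoting $\sigma$ flipped at $x$, let

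$$\Gamma f(\sigma)=\sum_x\big(f(\sigma^x)-f(\sigma)\big)^2 .$$

For the measure $\nu$ under discussion, $P_t$ is the heat-bath semigroup with rate one per site, and $\mathcal E$ is its Dirichlet form. All our dynamics have fields bounded by 10, so $\mathcal E(f)$ and $\nu(\Gamma f)$ agree up to absolute constants. Write $\operatorname{sd}$ for standard deviation. By the spectral theorem, $\operatorname{sd}(P_tu)^2=\operatorname{Cov}(u,P_{2t}u)$ is nonincreasing in $t$, and

$$\mathcal E(P_tu)\le \|u\|_\infty^2/t,\qquad \|f-P_tf\|_2^2\le t\,\mathcal E(f). \tag{2.1}$$

**Definition 2.2.** The relaxation time $t_{\rm rel}(r)$ is the inverse spectral gap of the heat-bath dynamics for $\pi_{r,0}$.

Metropolis flip probabilities dominate heat-bath ones, so $\tau_{MH}(r)\le t_{\rm rel}(r)$.

We use the Fortuin–Kasteleyn (FK) representation and its standard comparison and duality properties (Grimmett, 2006), together with the following facts. The letters $c,C$ denote positive constants.

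**(F1)** Ising measures in any field satisfy the FKG lattice condition, and so do their marginals. Their heat-bath dynamics can be coupled monotonically in the initial state, the field, and the boundary condition.

**(F2)** Let $X=\sum a_x\sigma_x$ with $a_x\ge0$. Let $V$ be its variance in zero field, with free boundary condition in the case of a box. In any nonnegative field, with a plus boundary allowed,

$$\operatorname{Var}X\le V,\qquad Ee^{u(X-EX)}\le e^{u^2V/2}\quad(u\ge0).$$

Also $\pi_{s,h}(X)\le h\operatorname{Cov}_{\pi_{s,0}}(X,M)$ for a constant field $h\ge0$. These follow from the inequality of Griffiths, Hurst, and Sherman (1970). In zero field, spin moments are nonnegative and at most the corresponding moments of the centered Gaussian vector with the same covariance (Newman, 1975).

**(F3)** At $\beta_c$ and zero field, on the plane or any torus, $E\sigma_x\sigma_y\asymp(1+|x-y|)^{-1/4}$. Under any FK boundary condition, an open path crosses $\Lambda_m\setminus\Lambda_n$ with probability at most $C((n+1)/m)^{1/8}$. Crossing probabilities of rectangles of fixed aspect ratio are bounded away from 0 and 1 (Duminil-Copin, Hongler, and Nolin, 2011). In particular, $\operatorname{Var}M_b\le C(1+\operatorname{diam}b)^{15/4}$.

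**(F4)** The bounds for rectangles persist at scale $n$ when $|\beta-\beta_c|=O(1/n)$. For $\beta=\beta_c-\delta$ and any fixed $\eta>0$, there is $n\le C_\eta\delta^{-1}\log(1/\delta)$ such that an open path crosses $\Lambda_{2n}\setminus\Lambda_n$ with probability at most $\eta$, under any FK boundary condition. The same holds for dual paths at $\beta_c+\delta$ (Duminil-Copin, Garban, and Pete, 2014, Theorems 1.2 and 1.3).

**(F5)** On $\mathbb T_n$ in zero field, $\operatorname{Var}H\le Cn^2\log n$ for $|\beta-\beta_c|\le1/n$ (Ferdinand and Fisher, 1969).

**(F6)** For every $\eta>0$ there are $a>0$ and $J<\infty$ such that, for large $n$, the following increasing event has critical FK probability at least $1-\eta$ on the plane. The annulus $\Lambda_{2n}\setminus\Lambda_n$ contains a circuit of sites covered by at most $J$ clusters of the configuration in $\Lambda_{2n}$, each with at least $an^{15/8}$ sites. This is the necklace estimate of Camia, Jiang, and Newman (2020).

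**(F7)** There is $C_0$ such that $t_{\rm rel}(r)\le r^{C_0}$ for $r\ge3$ (Lubetzky and Sly, 2012).

**(F8)** (Peierls estimate.) There is an absolute $\eta_0>0$ with the following property. Suppose that, for every $x$ within distance $n$ of a set $U$, a marked path crosses $\Lambda_{2n}(x)\setminus\Lambda_n(x)$ with conditional probability at most $\eta_0$, given everything outside $\Lambda_{4n}(x)$. Then a marked path in $U$ of diameter at least $kn$ starts from a given box of radius $n$ with probability at most $Ce^{-ck}$. Indeed, there are at most $C^k$ coarse-grained paths, and each crosses at least $ck$ annuli whose enlarged boxes are disjoint.

We also record a standard mixing property.

**Lemma 2.3.** *In zero field, consider the laws of the spins in $\Lambda_n$ under two spin boundary conditions on $\Lambda_m$, where $m\ge2n$. Their ratio is at most $C$ if $|\beta-\beta_c|\le 1/(4n)$, and at most $1+C(n/m)^{1/8}$ if $\beta=\beta_c$.*

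**PROOF:** Let $Z(a,\zeta)$ be the partition function of the annulus with inner spins $a$ and outer spins $\zeta$. It is log-supermodular by (F1). Hence

$$1\le \frac{Z(a,\zeta)Z(-,-)}{Z(a,-)Z(-,\zeta)}\le\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}=q^{-2},$$

where $q$ is the wired FK probability that the annulus has no open crossing. The ratio of the two laws is therefore at most $q^{-4}$. For the first claim it suffices to take $m=2n$, where $q\ge c$ by (F4) and the FKG inequality. The second follows from the first and (F3). ∎

## 3 Critical slowing down of the EE sampler and parallel tempering

Our main result is the following comparison.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $L_0=L_0(\varepsilon,T_{\max})$ such that, under Assumptions (A)–(C), for all $L\ge L_0$ and $3\le r\le L^{1-\varepsilon}$,*

$$\min\big(\tau_{EE}(L),\tau_{PT}(L)\big)\ \ge\ t_{\rm rel}(r)\ \ge\ \tau_{MH}(r).$$

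Section 3.1 reduces the theorem to the construction of a test function. Sections 3.2 and 3.3 produce a slow local function, and Section 3.4 turns it into the test function.

A quantity is called *negligible* if it is eventually smaller than every power of $1/L$. All such estimates, and all factors $L^{o(1)}$, are uniform in $r$ and in the parameters of the samplers.

### 3.1 A variational bound

**Lemma 3.2.** *There is $c=c(T_{\max})>0$ such that, for every nonconstant function $\varphi$ of the spins,*

$$\min(\tau_{EE},\tau_{PT})\ge c\,\frac{\operatorname{Cov}_\pi(M,\varphi)^2}{\operatorname{Var}_\pi(M)\,\sup_{\beta>0}\pi^\beta(\Gamma\varphi)}. \tag{3.1}$$

The variance formula (3.4) in the proof is of the type obtained by Atchadé (2010), Bercu, Del Moral, and Doucet (2012), and Fort, Moulines, Priouret, and Vandekerkhove (2014). The conservation identity (3.5) turns it into a lower bound.

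**PROOF:** Let $Q_i$ be the kernel of a local move of chain $i$, and let $\langle\cdot,\cdot\rangle_i$ be the inner product of $L^2(\pi_i)$. Since $1-x^N\le N(1-x)$ on $[-1,1]$,

$$\langle\varphi,(I-Q_i)\varphi\rangle_i\le D:=\frac N{2L^2}\sup_\beta\pi^\beta(\Gamma\varphi).$$

The spectrum of $Q_i$ is at least $-1+c$. To see this, write one Metropolis update as the average, over edges $xy$, of the kernel that updates $x$ or $y$ with equal probability. Given the other spins, this is a chain on four states. An eigenvalue $-1$ would require a closed class in which every proposal is accepted. All four energies would then be equal, which the term $\sigma_x\sigma_y$ rules out. This includes $\beta=\infty$, so compactness of $[1/T_{\max},\infty]$ gives the claim.

*The EE sampler.* Start a common clock after all burn-in periods. Let $\theta^i_m$ be the empirical distribution of the stored states of chain $i$. It differs from $m^{-1}\sum_{k\le m}\delta_{X^i_k}$ by $O(1/m)$. Constants in the derivation of (3.4) may depend on $L$ and on the sampler.

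Let $S_i^\theta$ be the kernel of chain $i$ when $\theta^{i+1}_m=\theta$. At $\theta=\pi_{i+1}$ it equals $S_i=(1-p_i)Q_i+p_iJ_i$. For $x,y$ in the same ring $\mathcal R$, the accepted part of $J_i(x,y)$ is

$$\frac{\pi_i(y)}{\pi_{i+1}(\mathcal R)}\min\Big(\frac{\pi_{i+1}(x)}{\pi_i(x)},\frac{\pi_{i+1}(y)}{\pi_i(y)}\Big),$$

and the rejected part is diagonal. Thus $J_i$ is reversible and positive semidefinite. So $S_i$ is irreducible and reversible, with spectrum at least $-1+c$.

If $\pi_i(f)=0$, let $\hat f$ solve $(I-S_i)\hat f=f$. Then

$$f(X^i_m)=\xi^i_m+\hat f(X^i_m)-\hat f(X^i_{m+1})+\big(S_i^{\theta^{i+1}_m}-S_i\big)\hat f(X^i_m), \tag{3.2}$$

where the $\xi^i_m$ are bounded martingale differences. The last term is absent for $i=K$ and is $O(|\theta^{i+1}_m-\pi_{i+1}|)$ otherwise. Downward induction on $i$ gives

$$\Big\|\sum_{k<m\le k+b}f(X^i_m)\Big\|_2\le C\sqrt b,\qquad \|\theta^i_m-\pi_i\|_2\le C/\sqrt m. \tag{3.3}$$

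By Taylor expansion, the last term of (3.2) equals $a(X^i_m)\cdot(\theta^{i+1}_m-\pi_{i+1})$ for a vector-valued function $a$, with $L^1$ error $O(1/m)$. In the sum over $m\le n$, we may replace $a(X^i_m)$ by $\pi_i(a)$ at an $L^1$ cost of $O(n^{1/3})$. Indeed, freeze $\theta^{i+1}$ on blocks of length $b=\lceil\sqrt n\rceil$. By (3.3), the first block and the freezing cost $O(\sqrt b\log n)$, and the $j$th frozen block contributes $O(j^{-1/2})$.

To identify $\pi_i(a)$, differentiate

$$\pi_i(S_i^\theta\hat f-\hat f)=p_i\sum_{\mathcal R}\frac1{\theta(\mathcal R)}\sum_{x,y\in\mathcal R}\pi_i(x)\theta(y)\alpha_i(x,y)\big(\hat f(y)-\hat f(x)\big)$$

at $\theta=\pi_{i+1}$. Each inner sum vanishes there by reversibility, so the denominators do not contribute. Accordingly, define

$$f_0=M,\qquad f_{i+1}=p_i\,\frac{\pi_i}{\pi_{i+1}}\,(I-J_i)\hat f_i .$$

Then $\pi_{i+1}(f_{i+1})=0$. Taking $f=f_i$ in (3.2), we have in $L^1$

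$$\sum_{m\le n}f_i(X^i_m)=\sum_{m\le n}\xi^i_m+\sum_{m\le n}\frac1m\sum_{k\le m}f_{i+1}(X^{i+1}_k)+O(n^{1/3}).$$

Iterating gives $\sum_{m\le n}M(X^0_m)=\sum_i\sum_{m\le n}w_i(m,n)\xi^i_m+O(n^{1/3})$, where $w_0=1$ and

$$w_i(m,n)=\sum_{m\le m_1\le\dots\le m_i\le n}\frac1{m_1\cdots m_i}\le\big(1+\log(n/m)\big)^i.$$

As $m/n\to x>0$, this weight tends to $(\log(1/x))^i/i!$, whose square has integral $\binom{2i}i$ over $(0,1)$. Increments of different chains are conditionally independent. The martingale central limit theorem and (3.3) now give a normal limit with variance

$$v=\sum_{i=0}^K\binom{2i}{i}v_i,\qquad v_i=\langle\hat f_i,(I-S_i^2)\hat f_i\rangle_i. \tag{3.4}$$

The spectral bound on $S_i$ yields $v_i\ge c(1-p_i)\langle\hat f_i,(I-Q_i)\hat f_i\rangle_i$.

By definition, $\pi_if_i=(1-p_i)\pi_i(I-Q_i)\hat f_i+\pi_{i+1}f_{i+1}$ pointwise, with no last term for $i=K$. Multiply by $\varphi$ and sum over states and levels. The jump terms telescope, leaving

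$$\operatorname{Cov}_\pi(M,\varphi)=\sum_i(1-p_i)\langle\hat f_i,(I-Q_i)\varphi\rangle_i. \tag{3.5}$$

Two applications of the Cauchy–Schwarz inequality, with $\binom{2i}i\ge2^i$, give

$$\operatorname{Cov}_\pi(M,\varphi)^2\le \frac Dc\Big(\sum_i\sqrt{v_i}\Big)^2\le \frac{2Dv}{c}.$$

This proves (3.1) for $\tau_{EE}$.

*Parallel tempering.* Let $Q=\bigotimes Q_i$, let $U$ be the swap kernel, and let $\Phi=\sum_i\varphi(X^i)$. The contraction $U$ fixes $\Phi$, so its adjoint does too. Since $Q$ has norm less than one on centered functions, we can solve $(I-QU)\hat f=M(X^0)$. Then

$$\operatorname{Cov}_\pi(M,\varphi)=\langle U\hat f,(I-Q)\Phi\rangle,\qquad \langle\Phi,(I-Q)\Phi\rangle\le(K+1)D,$$

and

$$v=\|\hat f\|_2^2-\|QU\hat f\|_2^2\ge\langle U\hat f,(I-Q^2)U\hat f\rangle\ge c\,\langle U\hat f,(I-Q)U\hat f\rangle .$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 3.2 Screening by a magnetic field

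For $0<h\le10$ put $\ell(h)=\lceil h^{-8/15}\rceil$. Call a field $g$ *$h$-striped* if $|g|\le h$ and, after removal of at most two vertical bands of width at most $\ell(h)$, it is identically $h$ or identically $-h$ on each remaining piece. The constant field $h$ is an example.

The next lemma uses disagreement percolation (van den Berg, 1993). Its constant-field case follows the argument of Camia, Jiang, and Newman (2020).

**Lemma 3.3.** *Let $g$ be $h$-striped, $\ell=\ell(h)$, and $W=\Lambda_{k\ell}$. If $u$ is an increasing function of the spins in $\Lambda_\ell$ with $|u|\le1$, then*

$$\mu^+_{W,g}(u)-\mu^-_{W,g}(u)\le Ce^{-ck}.$$

**PROOF:** Let $n=N_0\ell$, and let $\mathcal C$ be the event that $\Lambda_{2n}\setminus\Lambda_n$ contains a circuit of plus spins. Given $\eta>0$, we claim that for large $N_0$ and every boundary condition on $\Lambda_{4n}$,

$$P(\mathcal C)\ge1-\eta\ \text{ if }g\equiv h,\qquad P(\mathcal C)\ge c(N_0)>0\ \text{ if }|g|\le h. \tag{3.6}$$

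For the first bound, lower the field to zero outside $\Lambda_{2n}$. By Lemma 2.3 we may then pass to the plane, changing $P(\mathcal C^c)$ by a bounded factor. A nonnegative field increases the FK configuration stochastically, so (F6) applies. Given the edges, each of its $J$ clusters is minus with probability at most $\exp(-2han^{15/8})\le\exp(-2aN_0^{15/8})$. This proves the first bound.

For the second, the worst case is $g\equiv-h$ with minus boundary. With $\mu=\mu^-_{\Lambda_{4n},0}$ and $M=M_{\Lambda_{4n}}$, the Cauchy–Schwarz inequality gives

$$P(\mathcal C)\ge\frac{\mu(\mathcal C)^2}{\mu(e^{hM})\,\mu(e^{-hM})}.$$

The numerator is bounded below by (F3) and Lemma 2.3. The first exponential moment is bounded in terms of $N_0$ by comparison with the free boundary condition and (F2). The second is bounded by (F2) after a global flip, since $|\mu(M)|\le Cn^{15/8}$ by (F3). This proves (3.6).

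Now take independent $\sigma\sim\mu^+_{W,g}$ and $\sigma'\sim\mu^-_{W,g}$, and mark the sites where $\sigma>\sigma'$. Reveal the marked cluster of the boundary of $W$ and its neighbors. On the boundary of the unrevealed region, $\sigma\le\sigma'$. By (F1), the quantity in the lemma is therefore at most twice the probability that this cluster reaches $\Lambda_{\ell+1}$.

Call $x$ *good* if $\Lambda_{2n}(x)\setminus\Lambda_n(x)$ contains a plus circuit of $\sigma'$ or a minus circuit of $\sigma$. Such a circuit blocks marked paths. These events are increasing in $(\sigma',-\sigma)$ and hence positively correlated. Given everything outside $\Lambda_{4n}(x)$, the point $x$ is good with probability at least $c(N_0)$, and at least $1-\eta$ if this box avoids the bands.

Take $\eta\le\eta_0$, $m=k_0n$, and $j=\lceil C_1\log k_0\rceil$, where $k_0$ is large. Condition on everything outside a box $\Lambda_{4m}(x)\subset W$, and consider a marked crossing of $\Lambda_{2m}(x)\setminus\Lambda_m(x)$.

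If the crossing reaches distance $(j+6)n$ from the bands, it contains a path of diameter $jn$ that stays more than $5n$ from them. By (F8), this has probability at most $Ck_0^2e^{-cj}\le C/k_0$, for a suitable absolute constant $C_1$.

Otherwise the crossing stays in one of at most two vertical strips of width $Cjn$. It then traverses one of a bounded number of segments of height $m/2$ in these strips. A horizontal row of $Cj$ good points, spaced $n$ apart, blocks a strip. Only boundedly many of these points are near the bands. So each row is good with conditional probability at least $c'(N_0)(1-\eta)^{Cj}$, which is at least $c'(N_0)k_0^{-1/2}$ if $\eta$ is a sufficiently small absolute constant. Using rows $10n$ apart, this second possibility has probability at most $C\exp(-c''(N_0)\sqrt{k_0})$.

Fix $\eta$, then $N_0$, and then $k_0$ so that the two bounds sum to at most $\eta_0$. Applying (F8) at scale $m$ finishes the proof. ∎

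The next lemma transfers screening to the stationary dynamics, with an error that does not grow with time. The comparison with a plus box goes back at least to Martinelli and Olivieri (1994).

**Lemma 3.4.** *Keep the setting of Lemma 3.3. Let $\nu$ be a positive measure on the spins of a finite set containing $W$ and its neighbors. Suppose that its single-site conditional laws in $W$ are those of the critical Ising model in the field $g$. Then, for all $t\ge0$,*

$$\big|\operatorname{sd}_\nu(P_tu)^2-\operatorname{sd}_{\mu^+_{W,g}}(P_tu)^2\big|\le Ce^{-ck},$$

*where each measure is paired with its own dynamics.*

**PROOF:** Couple the stationary dynamics $Y$ of $\nu$ and $Y^+$ of $\mu^+_{W,g}$ so that $Y_t\le Y_t^+$ on $W$. At every time,

$$E|u(Y_t^+)-u(Y_t)|=\mu^+_{W,g}(u)-\nu(u)\le Ce^{-ck}$$

by Lemma 3.3. Apply this at times $0$ and $2t$ to compare $\operatorname{Cov}(u(Y_0),u(Y_{2t}))$ with the same covariance for $Y^+$. ∎

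### 3.3 Localizing the slowest mode

From now on $L$ is large. Put

$$R=\lfloor(\log L)^{1/10}\rfloor,\qquad A=\lceil e^{\sqrt R}\rceil,\qquad h_s=\min\big(10,(A/s)^{15/8}\big).$$

The number $A$ exceeds every fixed power of $\log L$, while every fixed power of $A$ is $e^{o(R)}$. Also $e^{R^9}=L^{o(1)}$, and $e^{-cR^{14}}$ is negligible.

Let $\Theta(s)$ be the largest heat-bath relaxation time of $\pi_{s,h}$ over constant fields $|h|\le h_s$. We first show that, at a scale where $\Theta(s)/s$ sets a record, the magnetization itself is slow in some field.

**Lemma 3.5.** *Suppose that $3\le s\le L$, that $\Theta(s)\ge e^{R^9}$, and that $\Theta(s')/s'\le\Theta(s)/s$ for $3\le s'\le s$. Then there is $h\in[0,h_s]$ such that*

$$\operatorname{sd}_{\pi_{s,h}}(P_tM)>A^{-3}s^{15/8}\qquad\text{for all }t\le\Theta(s)/(4A^5). \tag{3.7}$$

**PROOF:** Suppose not, and put $t=\Theta(s)/(4A^5)$. By symmetry, the opposite inequality holds at this time for all $|h|\le h_s$. Fix any $\bar h\in[-h_s,h_s]$. Starting from all plus spins, we lower the field to $\bar h$ in three stages. Total variation errors add along the way.

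*Stage 1.* Run with field 10 for time $(\log L)^2$. In this field the monotone coupling contracts the expected number of disagreements at rate at least $1/2$. The law is then negligibly far from $\pi_{s,10}$.

*Stage 2.* If $h_s<10$, lower the field to $h_s$ in $O((\log L)^5)$ steps, each from some $h+\theta$ to $h$ with $0\le\theta\le h/(\log L)^4$. For one step, put

$$w=\ell(h)\lceil(\log L)^2\rceil,\qquad W=\Lambda_w,\qquad s'=4w.$$

Then $s'\le Cs(\log L)^2/A$ and $h\le h_{s'}$. We run with field $h$ for time $t'=\Theta(s')(\log L)^2$.

On $\mathbb T_{s'}$, the quantity $\operatorname{sd}(P_{t'}\sigma_0)$ is negligible. By Lemma 3.4, it is also negligible for $\mu^+_{W,h}$. By (F2), the density of $\mu^+_{W,h+\theta}$ with respect to $\mu^+_{W,h}$ has second moment at most $\exp(C\theta^2w^{15/4})\le C$. So the dynamics in the plus box, started from $\mu^+_{W,h+\theta}$, has $E\sigma_0$ negligibly far from $\mu^+_{W,h}(\sigma_0)$ at time $t'$. By Lemma 3.3, this is negligibly far from $\pi_{s,h}(\sigma_0)$.

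The dynamics on $\mathbb T_s$ started from $\pi_{s,h+\theta}$ lies below this box dynamics on $W$. It also lies above the stationary dynamics of $\pi_{s,h}$. Hence the two torus dynamics disagree at the origin at time $t'$ with negligible probability. By translation invariance and a union bound, the error of the step is negligible.

By the record property, Stages 1 and 2 take time at most

$$(\log L)^2+C(\log L)^9\,\Theta(s)/A\le\Theta(s)/2 .$$

*Stage 3.* Lower the field from $h_s$ to $\bar h$ in $A^5$ equal steps of size $\theta\le2A^{-3}s^{-15/8}$, running for time $t$ after each. The second derivative of $h\mapsto\pi_{s,h}$ has $\ell^1$ norm at most $2\operatorname{Var}M\le Cs^{15/4}$. Therefore

$$\big\|\pi_{s,h+\theta}-\big(1+\theta(M-\pi_{s,h}(M))\big)\pi_{s,h}\big\|_1\le C\theta^2s^{15/4}. \tag{3.8}$$

By reversibility, one step has error at most $\theta\operatorname{sd}(P_tM)+C\theta^2s^{15/4}\le CA^{-6}$. The whole stage has error at most $C/A$.

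Continue with field $\bar h$ until time $t_*=3\Theta(s)/4$. The resulting law is within $o(1)$ of $\pi_{s,\bar h}$. Every field used was at least $\bar h$, so this law dominates that of the dynamics with constant field $\bar h$ started from all plus spins. The symmetric construction applies from all minus spins.

Consequently, in the field $\bar h$, the operator $P_{t_*}$ shrinks the oscillation of every increasing function by a factor of at least $e$. It preserves increasing functions, and these span all functions. So the relaxation time is at most $t_*$. Since $\bar h$ was arbitrary, $\Theta(s)\le3\Theta(s)/4$, a contradiction. ∎

**Lemma 3.6.** *Let $3\le r\le L^{1-\varepsilon}$. There are $s\in[1,r]$ and an odd increasing function $F$ of the spins in $\Lambda_s\subset\mathbb T_L$, with $|F|\le1$, such that*

$$\pi(\Gamma F)\le\lambda:=\frac{L^{o(1)}\,r}{s\,t_{\rm rel}(r)},\qquad \operatorname{Cov}_\pi(F,M_{\Lambda_s})\ge L^{-o(1)}s^{15/8}. \tag{3.9}$$

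**PROOF:** Choose $s\in[3,r]$ maximizing $\Theta(s)/s$, so that $\Theta(s)\ge s\,t_{\rm rel}(r)/r$. If $\Theta(s)<e^{R^9}$, then $t_{\rm rel}(r)\le L^{o(1)}r$, and the lemma holds at scale 1 with $F=\sigma_0$.

Assume therefore that $\Theta(s)\ge e^{R^9}$. Comparison with independent spins gives $\Theta(s)\le e^{Cs^2}$, so $s\ge R^4$. Lemma 3.5 provides $h\in[0,h_s]$ for which (3.7) holds at

$$t=\frac{s\,t_{\rm rel}(r)}{4A^5r}.$$

By (F7), $t\le L^{C_0}$, so negligible terms can be absorbed into $1/t$.

*Step 1: two estimates.* For $b\subset\mathbb T_s$, let $u_b$ be $M_b/(A^3s^{15/8})$ clipped to $[-1,1]$. In any field with $|g|\le h_s$, comparison with the fields $\pm h_s$ and (F2) show that $M_b/s^{15/8}$ has Gaussian tails beyond $\pm CA^2$. Hence

$$\big\|u_b-M_b/(A^3s^{15/8})\big\|_2\le e^{-A}. \tag{3.10}$$

Next, call $g$ *weak* if $|g|\le h'\le10$ for some $h'$ and its support has diameter at most $20R\ell(h')$. Apply (F2) to its positive and negative parts. On any torus in zero field, this gives $Ee^{a\,g\cdot\sigma}\le e^{a^2R^4}$ for all real $a$. Thus $1\le Ee^{g\cdot\sigma}\le e^{R^4}$. Moreover, the event $|g\cdot\sigma|>R^9$ has probability at most $e^{-cR^{14}}$ in zero field and, by the Cauchy–Schwarz inequality, in any weak field. So two Ising measures on the same torus in weak fields have density ratio $L^{o(1)}$, outside an event that is negligible for both.

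*Step 2: a slow observable in a screening field.* We find an $h'$-striped field $g$ on $\mathbb T_s$, a box $b$ with sides at most $\ell=\ell(h')$, and a time $t'\in[L^{-o(1)}t,\,t]$ such that

$$h'\le h_s,\qquad R\ell\le s/10,\qquad \operatorname{sd}_{\pi_{s,g}}(P_{t'}u_b)\ge A^{-28}. \tag{3.11}$$

Put $h_*=(20R/s)^{15/8}$, which is at most $h_s$.

If $h\ge h_*/2$, take $g\equiv h'=h$ and $t'=t$. The torus splits into at most $A^2$ boxes with sides at most $\ell$. By (3.7), the triangle inequality, and (3.10), one of them satisfies (3.11).

If $h<h_*/2$, the field is too small to screen, and we must change it. Let $f=P_{2t}u_{\mathbb T_s}$, computed in the field $h$. It is increasing, $|f|\le1$, and $\pi_{s,h}(\Gamma f)\le C/t$. By (3.7) and (3.10), $\operatorname{Cov}(f,u_{\mathbb T_s})\ge A^{-13}$. Since $M/(A^3s^{15/8})-u_{\mathbb T_s}$ is increasing, the FKG inequality gives $\operatorname{Cov}(f,M)\ge A^{-10}s^{15/8}$. Now (3.8) with $\theta=A^{-11}s^{-15/8}$, and monotonicity, yield

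$$\pi_{s,h_*}(f)-\pi_{s,-h_*}(f)\ge\pi_{s,h+\theta}(f)-\pi_{s,h}(f)\ge A^{-22}.$$

Take $h'=h_*$, and split the torus into at most $20R$ vertical bands of width at most $\ell$. Raise the field continuously from $-h_*$ to $h_*$ in one band after another, in their cyclic order. Every field along this path is both weak and $h_*$-striped. The derivative of the mean of $f$ is its covariance with the magnetization of the current band. Each band splits into at most $20R$ boxes. So, for some field $g$ on the path and some box $b$,

$$\operatorname{Cov}_{\pi_{s,g}}(f,M_b)\ge\frac{A^{-22}}{800R^2h_*}\ge A^{-23}s^{15/8}.$$

By Step 1, $\mathcal E(f)\le L^{o(1)}/t$ in the field $g$. In this field, (3.10) and (2.1) give

$$A^{-27}\le\operatorname{Cov}(f,u_b)\le\operatorname{sd}(P_{t'}u_b)+\sqrt{t'\mathcal E(f)}.$$

Thus (3.11) holds for a suitable $t'=L^{-o(1)}t$.

*Step 3: transfer to $\mathbb T_L$.* Translate so that $b\subset\Lambda_\ell$. Put $W=\Lambda_{R\ell}$ and $V=\Lambda_{R\ell+1}$, and regard these boxes also as subsets of $\mathbb T_L$. Let $Y=\sum_{x\in W}g_x\sigma_x$, and let $\nu$ be the marginal on $V$ of $e^Y\pi/\pi(e^Y)$.

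Both $\nu$ and $\pi_{s,g}$ satisfy the hypothesis of Lemma 3.4. Hence $F=P_{2t'}u_b$, computed with the dynamics of $\nu$, satisfies

$$\operatorname{Cov}_\nu(F,u_b)\ge A^{-56}-Ce^{-cR}\ge A^{-57}.$$

This function depends only on the spins in $V$. It is increasing by (F1), it is bounded by 1, and $\nu(\Gamma F)\le C/t'$. The field $g\mathbf 1_W$ is weak, so $\pi(\Gamma F)\le L^{o(1)}/t$. This is the first bound in (3.9).

For the second, let

$$\Psi=\big(u_b-\nu(u_b)\big)\,e^{\min(Y,R^9)}/\pi(e^Y).$$

By Step 1, $\operatorname{Cov}_\pi(F,\Psi)$ differs negligibly from $\operatorname{Cov}_\nu(F,u_b)$. Since $|g|\le A^2s^{-15/8}$, one spin flip changes $\Psi$ by at most $a=L^{o(1)}s^{-15/8}$. So $aM_{\Lambda_s}-\Psi$ is increasing, and the FKG inequality gives $a\operatorname{Cov}_\pi(F,M_{\Lambda_s})\ge A^{-58}$.

Finally, replace $F(\sigma)$ by $(F(\sigma)-F(-\sigma))/2$. This makes $F$ odd and preserves the other properties. ∎

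### 3.4 A slow thermometer

Fix $s$ and $F$ from Lemma 3.6, and let $F_y$ be the translate of $F$ by $y$. We first show that $F$ inherits the long-range correlations of the spins. The proof averages the FKG inequality over a Gaussian field, in the spirit of stochastic localization (Eldan, 2013).

**Lemma 3.7.** *For $y\in\mathbb T_L$ with $d=|y|\ge20s$,*

$$\pi(F\sigma_y)\ge L^{-o(1)}s^{1/8}d^{-1/4},\qquad L^{-o(1)}(s/d)^{1/4}\le\pi(FF_y)\le C(s/d)^{1/4}.$$

**PROOF:** Write $\Lambda=\Lambda_s$. We claim that, for increasing $G$ with $|G|\le1$ and $0<a\le1$,

$$\sum_{x\in\Lambda}\pi(F\sigma_x)\pi(G\sigma_x)\ge as^{7/4}\quad\Longrightarrow\quad\operatorname{Cov}_\pi(F,G)\ge ca^2. \tag{3.12}$$

Let $\sigma,\sigma'$ be independent samples from $\pi$, and put $O=\sum_{x\in\Lambda}\sigma_x\sigma'_x$. The FKG inequality in a field $g$ states that

$$E\big[(F(\sigma)-F(\sigma'))(G(\sigma)-G(\sigma'))\,e^{g\cdot(\sigma+\sigma')}\big]\ge0.$$

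Average over independent centered normal $g_x$ of variance $\vartheta$, $x\in\Lambda$. This replaces the exponential by a constant multiple of $e^{\vartheta O}$. Expanding to first order and using $\pi(\sigma_x)=0$ gives

$$\operatorname{Cov}_\pi(F,G)\ge\vartheta\sum_{x\in\Lambda}\pi(F\sigma_x)\pi(G\sigma_x)-2E\big(e^{\vartheta O}-1-\vartheta O\big).$$

Let $\Sigma$ be the covariance matrix of the spins in $\Lambda$. By (F3), $\operatorname{tr}\Sigma^2\le Cs^{7/2}$. The odd moments of $O$ vanish, and its even moments are sums of squares of spin moments. So (F2) gives

$$Ee^{\vartheta O}\le\det(I-\vartheta^2\Sigma^2)^{-1/2}\le1+C\vartheta^2s^{7/2}\qquad(\vartheta\le cs^{-7/4}).$$

Taking $\vartheta=cas^{-7/4}$ with $c$ small proves (3.12).

Now condition on plus spins in $\Lambda$. In the FK representation, an odd function has conditional mean zero unless its support is connected to $\Lambda$. Apply (F3) in two disjoint annuli of outer radius $d/3$. For $d\ge10s$, monotonicity and symmetry then give

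$$|\pi(\sigma_y\mid\sigma_\Lambda)|\le b_1:=Cs^{1/8}d^{-1/4},\qquad|\pi(F_y\mid\sigma_\Lambda)|\le b_2:=C(s/d)^{1/4}.$$

The second bound proves the upper estimate in the lemma.

For $G=\pi(\sigma_y\mid\sigma_\Lambda)/b_1$, (F3) gives $\pi(G\sigma_x)\ge cs^{-1/8}$ throughout $\Lambda$. Each $\pi(F\sigma_x)$ is nonnegative, so (3.9) and (3.12) prove the first estimate, in fact for $d\ge10s$. That estimate in turn shows that $G=\pi(F_y\mid\sigma_\Lambda)/b_2$ has $\pi(G\sigma_x)\ge L^{-o(1)}s^{-1/8}$ throughout $\Lambda$. A second application of (3.12) finishes the proof. ∎

Put $B=\lceil L^{\varepsilon/100}\rceil$, $y_1=(sB^2,0)$, and $y_2=(sB^3,0)$. Our thermometer is

$$\bar G=L^{-2}\sum_{x\in\mathbb T_L}G_x,\qquad G_x=F_x\,(F_{x+y_1}-F_{x+y_2}).$$

It tests whether correlations are still decaying between the distances $sB^2$ and $sB^3$. They are at $T_c$, but not well above or well below it.

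**Lemma 3.8.** *The following hold.*

1. $\pi(\bar G<2/B)\le1/B$.
2. *If $|\beta-\beta_c|\le1/(sB)$, then $\pi^\beta(\Gamma F)\le C\lambda$.*
3. *Uniformly over $\beta>0$ with $|\beta-\beta_c|>1/(sB)$, the probability $\pi^\beta(\bar G\ge1/(2B))$ is negligible.*

**PROOF:** (1) By Lemma 3.7,

$$\pi(\bar G)\ge L^{-o(1)}B^{-1/2}-CB^{-3/4}\ge4/B.$$

Lemma 2.3 gives $|\operatorname{Cov}_\pi(G_0,G_x)|\le C(sB^3/(1+|x|))^{1/8}$. Hence $\operatorname{Var}_\pi\bar G\le C(sB^3/L)^{1/8}$. Since $s\le L^{1-\varepsilon}$, Chebyshev's inequality proves the claim.

(2) By Lemma 2.3 at each temperature, we may replace $\mathbb T_L$ by $\mathbb T_n$ with $n=4s+4$, at the cost of bounded factors. Let $p=\log L$, so that $p|\beta-\beta_c|\le1/n$. By (F5), the density $\rho$ of the measure at $\beta$ with respect to that at $\beta_c$ satisfies

$$\log\|\rho\|_p^p\le Cp^2(\beta-\beta_c)^2n^2\log n\le1.$$

Hölder's inequality gives $\pi^\beta(\Gamma F)\le C\|\Gamma F\|_\infty^{1/p}\lambda^{1-1/p}$. This is at most $C\lambda$, because $\|\Gamma F\|_\infty$ and $1/\lambda$ are bounded by powers of $L$.

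(3) Call an FK path a *minority path* if it is open and $\beta<\beta_c$, or dual-open and $\beta>\beta_c$. Put $w=\lceil sB^{3/2}\rceil$. By (F4), monotonicity in $\beta$, and (F8), the torus contains a minority path of diameter at least $w/4$ with probability at most $CL^2\exp(-c\sqrt B/\log L)$. This is negligible. The same bound holds for minority crossings of any annulus of width at least $w$, under any FK boundary condition.

We need two consequences, valid for $w\le n\le L/10$.

First, edge configurations in boxes $\Lambda_{2n}(x)$ whose enlargements $\Lambda_{4n}(x)$ are disjoint are independent up to a negligible total variation error. To see this, couple an arbitrary boundary condition on $\Lambda_{4n}(x)$ monotonically with the wired one if $\beta<\beta_c$, or the free one if $\beta>\beta_c$. Reveal the minority cluster of the boundary in the extreme configuration. The two conditional laws agree inside the separating circuit, which surrounds $\Lambda_{2n}(x)$ except with negligible probability.

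Second, suppose that no minority path crosses $\Lambda_{2n}(x)\setminus\Lambda_n(x)$. Then the partition of $\Lambda_n(x)$ into clusters is determined by the edges in $\Lambda_{2n}(x)$. None of these clusters leaves that box if $\beta<\beta_c$, and at most one does if $\beta>\beta_c$.

We use these facts with $n=w$ to compute the mean of $G_0$. If $\beta<\beta_c$, both $\pi^\beta(FF_{y_j})$ are negligible, because $F$ is odd. If $\beta>\beta_c$, the absence of long dual paths forces the open circuits around the two supports to be connected. Given the edges, the mean of $FF_{y_j}$ is then a product of two local factors. Each is the mean of the corresponding translate of $F$ when the cluster of its circuit is assigned a plus sign. By near independence and translation invariance, $\pi^\beta(FF_{y_1})$ and $\pi^\beta(FF_{y_2})$ differ negligibly. In both cases, $\pi^\beta(G_0)$ is negligible.

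Next take $n=2sB^3$, and choose $B^3$ points $x$ with disjoint boxes $\Lambda_{4n}(x)$. Each $G_x$ is even. On the event above, it therefore depends only on the signs of the enclosed clusters relative to that of the exiting cluster, if there is one. So these $G_x$ are conditionally independent given the edges, with conditional laws determined in their own boxes. They are thus independent up to a negligible error.

By Hoeffding's inequality, their average is at least $1/(2B)$ with probability at most $e^{-cB}$ plus a negligible term. Since $\bar G$ is the mean of the $L^2$ translates of this average, a union bound completes the proof. ∎

We can now assemble the test function.

**PROOF of Theorem 3.1:** Let $\chi$ be zero on $(-\infty,1]$, one on $[2,\infty)$, and linear in between. Define

$$\bar F=(L/s)^{1/8}L^{-2}\sum_xF_x,\qquad\varphi=\bar F\,\chi(B\bar G).$$

Lemma 3.7 gives $\|\bar F\|_2\le C$ and $\pi(M\bar F)\ge L^{15/8-o(1)}$. By (F2) and (F3), $\|M\|_4\le CL^{15/8}$. Hölder's inequality and Lemma 3.8(1) therefore yield

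$$\operatorname{Cov}_\pi(M,\varphi)\ge L^{15/8-o(1)}-CL^{15/8}B^{-1/4}\ge L^{15/8-o(1)}. \tag{3.13}$$

Each spin affects at most $Cs^2$ terms of $\bar F$ or $\bar G$. By the Cauchy–Schwarz inequality and translation invariance, for every $\beta$,

$$\pi^\beta(\Gamma\bar F)\le C(s/L)^{7/4}\pi^\beta(\Gamma F),\qquad\pi^\beta(\Gamma\bar G)\le C(s/L)^2\pi^\beta(\Gamma F).$$

Also $\Gamma\varphi\le2\Gamma\bar F+2(L/s)^{1/4}B^2\,\Gamma\bar G$. For $|\beta-\beta_c|\le1/(sB)$, Lemma 3.8(2) and $s\le r$ now give

$$\pi^\beta(\Gamma\varphi)\le CB^2(s/L)^{7/4}\lambda\le\frac{L^{o(1)}B^2(r/L)^{7/4}}{t_{\rm rel}(r)}. \tag{3.14}$$

One flip changes $\bar G$ by at most $C(s/L)^2\le1/(2B)$. Hence $\Gamma\varphi$ vanishes unless $\bar G\ge1/(2B)$, and it is always at most $CL^3$. For all other $\beta$, Lemma 3.8(3) shows that $\pi^\beta(\Gamma\varphi)$ is negligible. By (F7), the final bound in (3.14) therefore holds at every temperature.

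Substitute (3.13) and (3.14) into Lemma 3.2, and use $\operatorname{Var}_\pi M\le CL^{15/4}$. For large $L$,

$$\min(\tau_{EE},\tau_{PT})\ge L^{-o(1)}B^{-2}(L/r)^{7/4}\,t_{\rm rel}(r)\ge L^{\varepsilon}\,t_{\rm rel}(r).$$

This proves the theorem. ∎

**Remark.** The proof never uses that the rings are defined by energy. Partitioning the states by magnetization, or by any other statistic, leaves the conclusion unchanged.

## 4 Applying the comparison to dynamic exponents

### 4.1 The optimal exponent

For a positive sequence $\tau(L)$, let $z(\tau)$ be the lower limit of $\log\tau(L)/\log L$. The following corollary holds equally with upper limits throughout.

**Corollary 4.1.** *Under Assumptions (A)–(C), for every choice of parameters,*

$$z(\tau_{EE})\ge z(\tau_{MH}),\qquad z(\tau_{PT})\ge z(\tau_{MH}),\qquad z(\tau_{MH})=z(t_{\rm rel}).$$

*For each method, the minimum exponent over all parameters, with $K=0$ allowed, equals $z(\tau_{MH})$. Parallel tempering has exactly this exponent for every fixed finite ladder with $T_1,\dots,T_K>T_c$ and $N\le L^2$.*

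**PROOF:** For lower limits, take $r=\lfloor L^{1-\varepsilon}\rfloor$ in Theorem 3.1. For upper limits, take $L=\lceil r^{1/(1-\varepsilon)}\rceil$. Letting $\varepsilon\to0$ shows that both samplers have exponent at least $z(t_{\rm rel})$. The case $K=0$, together with $\tau_{MH}\le t_{\rm rel}$, gives $z(\tau_{MH})=z(t_{\rm rel})$ and identifies the minimum.

At a fixed temperature above $T_c$, the relaxation time is bounded in $L$ (Martinelli and Olivieri, 1994). For a fixed ladder, the kernel $Q$ in the proof of Lemma 3.2 therefore has norm at most $1-\gamma$ on centered functions, where $\gamma=cN/(L^2t_{\rm rel}(L))$. The same is true of $QU$. Summing autocovariances gives $v\le2\operatorname{Var}_\pi(M)/\gamma$, so $\tau_{PT}(L)\le Ct_{\rm rel}(L)$. ∎

### 4.2 Comparison with the simulations

The Ising experiment of Hua and Kou (2011) uses five untruncated Boltzmann distributions at fixed temperatures. For such a ladder, Corollary 4.1 confirms their observation that parallel tempering offers little improvement: its exponent equals that of the Metropolis algorithm. Their value $0.678$, on the other hand, cannot be the asymptotic exponent of $\tau_{EE}$. That exponent is at least $z(t_{\rm rel})$, which is at least 2 by Masaoka, Soejima, and Watanabe (2025).

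Formula (3.4) suggests a source of the discrepancy besides lattice size. Their estimate sums sample autocorrelations over a finite window. Since the kernel of chain 0 converges to $S_0$, its autocorrelations at fixed lags converge to those of $S_0$. These account only for $v_0$. The terms $\binom{2i}{i}v_i$ with $i\ge1$ come from errors in the stored histories, and a fixed window misses them.

## 5 Conclusion

Under Assumptions (A)–(C), neither the EE sampler nor parallel tempering improves on the Metropolis exponent for the magnetization of the critical two-dimensional Ising model. For the EE sampler, this is true even with arbitrarily many auxiliary chains supplied free of charge. Jumps and swaps cancel in the variational bound, and the local moves are left with an observable that is slow at every temperature.

The result is asymptotic and is compatible with large gains on moderate lattices. We have not treated truncated or multicanonical weights, even observables such as $|M|$, or higher dimensions. The argument of Lemma 3.2 does not depend on the dimension, so the main task in three dimensions would be to construct the slow observable without planar crossing estimates.
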